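# Cointegrated functional time series observed at a few points per curve: optimal rates and super-consistent inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on cointegrated functional time series has been developed for curves that are observed in full, or up to a stationary error. We study the case in which each of $T$ curves is measured with noise at $m$ random locations. We determine the minimax rates for every $m\ge1$ and every smoothness $s>0$ of the attractor space. They are $T^{-1}+(mT^2)^{-s/(2s+1)}+(mT)^{-s}$ for the attractor space and $T^{-1}+(mT)^{-s-1/2}$ for cointegrating coefficients. When $s>1/2$, a single noisy point per curve suffices for $T$-consistent mixed normal estimation, for $\chi^2$ Wald tests, and for KPSS-type tests with the usual critical values. If also $m\to\infty$, however slowly, our coefficient estimator has the same limit law as the fully modified estimator computed from the complete curves.

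## 1 Introduction

A cointegrated functional time series (FTS) has stochastic trends in a finite dimensional attractor space $\mathcal H^N$ and is stationary on its orthogonal complement $\mathcal H^S$. Chang et al. (2016) showed that functional principal component analysis (FPCA) recovers $\mathcal H^N$ at rate $T^{-1}$. Seo (2024) constructed a modified FPCA with a mixed normal limit and derived KPSS-type tests from it; see also Nielsen et al. (2023) and Li et al. (2023). In this theory the curves are observed, or are estimated with negligible error. Nam and Seo (2025) allow an additive error, provided that it is stationary.

In practice, curves are built from finitely many measurements, and the resulting error is not stationary. The curve $X_t$ has size of order $T^{1/2}$, and in general so does the error made by interpolating it between a fixed number of points. The theory of sparse functional data does not cover this situation. It treats independent curves (Yao et al., 2005; Hall et al., 2006; Cai and Yuan, 2011; Yan and Yao, 2026) or stationary ones (Rubín and Panaretos, 2020), and its rates are at best $T^{-1/2}$. We know of no earlier result on whether super-consistency survives sparse sampling.

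This paper answers that question. With $m$ points per curve and smoothness $s$, the rates are as follows.

| Target | Minimax rate | Fixed $m$, $s\ge1/2$ | Rate is $T^{-1}$ if and only if |
|---|---|---|---|
| Attractor space | $T^{-1}+(mT^2)^{-s/(2s+1)}+(mT)^{-s}$ | $T^{-2s/(2s+1)}$ | $m\gtrsim T^{1/s}$ |
| Cointegrating coefficients | $T^{-1}+(mT)^{-s-1/2}$ | $T^{-1}$ | $m\gtrsim T^{(1-2s)/(1+2s)}$ |

We also estimate the number of trends consistently and, for $s>1/2$, recover the standard limit theory for cointegrating relations. All of this includes $m=1$, where even the covariance of independent curves is not identified.

Our method does not smooth curves one at a time. It uses a rough estimate of $\mathcal H^N$ to track the trends and subtracts them from the measurements. This reduces the sampling noise, which yields a better estimate of $\mathcal H^N$, and the step is repeated.

Several ingredients are borrowed. The tracking recursion is the normalized least mean squares filter of Nagumo and Noda (1967). The correction (3.3) has the augmented weighting form of Robins et al. (1994), which Xia and Yuan (2021) use in matrix completion. Repeated variance reduction on growing samples comes from Monte Carlo approximation (Wasilkowski and Woźniakowski, 2007; Krieg, 2019), where the terms $(mT)^{-s}$ and $(mT)^{-s-1/2}$ are classical (Bakhvalov, 1959). Our use of low frequencies follows Chen and Hurvich (2006), Phillips (2014) and Hwang and Sun (2018). Zhu et al. (2022) also alternate imputation with PCA, but they work with independent vectors and need more observed entries per vector than components.

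Section 2 states the model, Section 3 treats the attractor space, Section 4 treats cointegrating relations, and Section 5 concludes. Appendix A allows an unknown sampling density and Appendix B contains the proofs.

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\sigma_k$ for the $k$th largest singular value. Constants $c,C>0$ may change from line to line and never depend on $m$ or $T$. Limits are taken as $T\to\infty$, with $m=m_T\ge1$ arbitrary unless stated otherwise.

## 2 Sparsely observed cointegrated FTS

Let $\nu$ be a probability measure on a domain $D$ and let $\mathcal H=L^2(\nu)$. Fix a constant $M$ and an orthonormal basis $\{\psi_j\}$ such that $\sum_{j\le J}\psi_j(u)^2\le MJ$ for all $u$ and $J$. Cosine, Fourier and standard wavelet bases qualify. Let $Q_J$ be the projection onto the first $J$ basis functions.

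The latent curves follow the model of Seo (2024) with an intercept:
$$X_t=\mu+\Phi(1)\sum_{i=1}^t\varepsilon_i+\eta_t,\qquad \eta_t=\sum_{j\ge0}\widetilde\Phi_j\varepsilon_{t-j}.$$
The attractor space $\mathcal H^N=\operatorname{ran}\Phi(1)$ has fixed finite dimension $\varphi$ and orthogonal projection $P^N$. Let $v=(v_1,\dots,v_\varphi)'$ be an orthonormal basis of it, and let $V:\mathbb R^\varphi\to\mathcal H$ be the corresponding isometry. With $z_t=V^*\Phi(1)\varepsilon_t$ and $\xi_t=z_1+\dots+z_t$,
$$X_t=\mu+V\xi_t+\eta_t.\tag{2.1}$$
We observe only the pairs $(U_{ti},Y_{ti})$, where
$$Y_{ti}=X_t(U_{ti})+e_{ti},\qquad i=1,\dots,m,\quad t=1,\dots,T.\tag{2.2}$$

**Assumption M.**
(i) The $\varepsilon_t$ are iid and centered, $\mathbb E\|\varepsilon_t\|^4\le M$, and $\|\mu\|+\|\Phi(1)\|+\sum_j(1+j)\|\widetilde\Phi_j\|\le M$.
(ii) $\Sigma=\mathbb Ez_tz_t'\ge M^{-1}I$.
(iii) $\sup_u|v(u)|\le M$, and $\|(I-Q_J)V\|\le MJ^{-s}$ for all $J\ge1$.

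**Assumption S.** The sampling variables $(U_{ti},e_{ti})$ are iid and independent of $\{\varepsilon_t\}$. The locations have a $\nu$-density $f$ with $M^{-1}\le f\le M$. The errors satisfy $\mathbb E[e_{ti}\mid U_{ti}]=0$ and $\mathbb E[e_{ti}^2\mid U_{ti}]\le M$.

Under Assumption S, $X_t(U_{ti})$ is well defined almost surely. We take $f$ as known until Appendix A. Let $\mathcal P(s,M)$ be the class of laws satisfying both assumptions for the given $\varphi$. Except in Proposition 3.1, we assume $\varphi\ge1$.

**Remark 2.1.** For a sufficiently regular wavelet basis on $[0,1]^d$, functions with $\alpha$ derivatives have $s=\alpha/d$. Smoothness is required only of $\mathcal H^N$. The intercept and the stationary component may be arbitrarily rough, and $\eta_t$ may be correlated with the trends.

**Remark 2.2.** Ordinary FPCA of pre-smoothed curves fails in this setting. Let $m=1$ and reconstruct $X_t$ as $Y_{t1}\ell(\cdot,U_{t1})$ for any smoother $\ell$. The operator used in FPCA then depends only on $\{(U_{t1},Y_{t1}^2)\}$. Take symmetric errors and $X_t=\xi_t(q_1\pm q_2)$, where $q_1,q_2$ are smooth, have equal norms and have disjoint supports. The two signs give the same law to this operator, but their attractor spaces are orthogonal.

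## 3 FPCA of sparsely observed cointegrated FTS and asymptotic results

For a sequence $a_1,\dots,a_n$ in a Hilbert space and an integer $K<n$, define the cosine transforms
$$a_{(k)}=\sum_{j=1}^nw_k(j)a_j,\qquad w_k(j)=\sqrt{2/n}\,\cos\{\pi k(j-\tfrac12)/n\},\qquad k=1,\dots,K.\tag{3.1}$$
We regard $[a]=(a_{(1)},\dots,a_{(K)})$ as an operator on $\mathbb R^K$. The vectors $w_k$ are orthonormal and each sums to zero, so $[a]$ is unaffected by an intercept.

### 3.1 The number of stochastic trends

Take $J=K=\lceil\log T\rceil$ and set $\check X_t=m^{-1}\sum_iY_{ti}\sum_{j\le J}\psi_j(U_{ti})\psi_j$ for $t\le T$. Let $\hat\varphi$ be the number of singular values of $[\check X]$ that exceed $T^{3/4}$.

**Proposition 3.1.** For every $\varphi\ge0$, $\mathbb P(\hat\varphi=\varphi)\to1$ uniformly over $\mathcal P(s,M)$.

The estimator uses neither $f$ nor an upper bound on $\varphi$. From now on we treat $\varphi$ as known.

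### 3.2 Tracked FPCA

Let $\widehat P$ be a projection of rank $\varphi$, and let $\hat v$ be an orthonormal basis of its range. On dates $t_1<\dots<t_n$, start from $\theta_1=0$ and compute
$$\theta_{j+1}=\theta_j+\frac1m\sum_{i=1}^m\frac{\hat v(U_{t_ji})}{1+|\hat v(U_{t_ji})|^2}\{Y_{t_ji}-\hat v(U_{t_ji})'\theta_j\},\qquad \widehat X_{t_j}=\hat v(\cdot)'\theta_j.\tag{3.2}$$
We also allow $\widehat P=0$, in which case $\widehat X_t=0$. For a bounded function $x$, we replace the unobserved score $\langle X_t,x\rangle$ by the *pseudo-score*
$$\widetilde X_t(x)=\langle\widehat X_t,x\rangle+\frac1m\sum_{i=1}^m\frac{x(U_{ti})}{f(U_{ti})}\{Y_{ti}-\widehat X_t(U_{ti})\}.\tag{3.3}$$
Its error is a martingale difference with variance of order $(1+T\delta^2)/m$, where $\delta=\|\widehat P-P^N\|$. Any improvement in $\widehat P$ therefore lowers the noise in the next round.

Fix $K\ge\varphi$ and choose a truncation level $J$. Put $L=\lceil(\log T)^{2/3}\rceil$ and, for $0\le\ell\le L$,
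$$\mathcal T_\ell=\{t\le T:\ t/2^\ell\text{ is an odd integer}\},\qquad J_\ell=\lceil16^{-\ell}J\rceil.$$
The sets $\mathcal T_\ell$ are disjoint progressions with spacing $h_\ell=2^{\ell+1}$. Starting from $\widehat P_{L+1}=0$, carry out the following steps for $\ell=L,L-1,\dots,0$.

1. Compute (3.2) and (3.3) on $\mathcal T_\ell$ with $\widehat P=\widehat P_{\ell+1}$.
2. Form the curves $\sum_{j\le J_\ell}\widetilde X_t(\psi_j)\psi_j$, $t\in\mathcal T_\ell$, and their cosine transform $Z_\ell$.
3. Let $\widehat P_\ell$ project onto $\varphi$ leading eigenvectors of $Z_\ell Z_\ell^*$.

The *tracked FPCA* estimator is $\widehat P^N=\widehat P_0$.

**Theorem 3.1.** Let $T^\gamma\le J\le mT$ for some $\gamma>0$. Uniformly over $\mathcal P(s,M)$,
$$\|\widehat P^N-P^N\|=O_p\big(J^{-s}+T^{-1}+(J/m)^{1/2}T^{-1}\big).$$
In particular, $J=\lfloor\min\{(mT^2)^{1/(2s+1)},mT\}\rfloor$ gives the rate
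$$r_T=T^{-1}+(mT^2)^{-s/(2s+1)}+(mT)^{-s}.$$

### 3.3 Optimality

We state lower bounds in the *standard setting*. Here $D=[0,1]^d$, $\nu$ is Lebesgue measure, $f=1$, and $\{\psi_j\}$ is the tensor cosine basis ordered by Laplacian eigenvalue. The constant $M$ is sufficiently large, depending only on $s,d,\varphi$.

**Theorem 3.2.** In the standard setting there is $c>0$ such that, for all large $T$,
$$\inf_{\widehat P}\sup_{\mathcal P(s,M)}\mathbb P\big(\|\widehat P-P^N\|\ge c\,r_T\big)\ge c,$$
where the infimum is over all estimators.

**Remark 3.1.** The three terms of $r_T$ come from the stationary component, the measurement noise, and the gaps between sampled locations. The last matters only when $s<1/2$. With $s=2$ and $m=1$ the rate is $T^{-4/5}$, which is faster than the rate $T^{-1/2}$ of FPCA for completely observed stationary curves.

## 4 Applications: inference on cointegrating relations

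Empirical questions usually concern a few features of the curve, such as its averages over age groups. Let $x,a_1,\dots,a_p$ be given functions, and write $A\beta=\sum_k\beta_ka_k$.

**Assumption C.**
(i) The functions $x,a_1,\dots,a_p$ are bounded by $M$, and $\sigma_p(V^*A)\ge M^{-1}$.
(ii) There is $\beta\in\mathbb R^p$ such that $x_\beta=x-A\beta\in\mathcal H^S$.

Part (i) says that the scores $\langle X_t,a_k\rangle$ are not cointegrated among themselves. Part (ii) says that $\langle X_t,x\rangle$ is cointegrated with them, which is automatic when $p=\varphi$. The vector $\beta$ is unique and $|\beta|\le M^2$.

Throughout this section we compute a pilot $\widehat P$ from the first $T_0$ dates and run (3.2) and (3.3) on the dates $T_0+1,\dots,T$. Cosine transforms are taken over the last $n=T-2T_0$ dates. With $\widetilde X_t(a)=(\widetilde X_t(a_1),\dots,\widetilde X_t(a_p))'$, define the arrays with $K$ rows
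$$\mathbf y=[\widetilde X(x)]',\qquad \mathbf X=[\widetilde X(a)]',\qquad \mathbf D=[\Delta\widetilde X(a)]'.$$

### 4.1 The optimal rate

Let $T_0=\lfloor T/3\rfloor$, and take as pilot the tracked FPCA estimator with $J=mT_0$. For fixed $K\ge\varphi$, let $\tilde\beta=(\mathbf X'\mathbf X)^{-1}\mathbf X'\mathbf y$. This estimator does not depend on $s$.

**Theorem 4.1.** Let $\tilde r_T=T^{-1}+(mT)^{-s-1/2}$.

(i) $|\tilde\beta-\beta|=O_p(\tilde r_T)$ uniformly over the laws in $\mathcal P(s,M)$ that satisfy Assumption C.

(ii) In the standard setting, let $p=\varphi$, $a_k=\psi_k$ and $x=\psi_{\varphi+1}$. There is $c>0$ such that, for all large $T$, every estimator $\check\beta$ satisfies $\mathbb P(|\check\beta-\beta|\ge c\,\tilde r_T)\ge c$ under one of these laws.

### 4.2 Mixed normality and tests

Now let $T_0=\lfloor T/\log T\rfloor$, and suppose that the pilot satisfies
$$\delta=\|\widehat P-P^N\|=o_p(T^{-1/2}).\tag{4.1}$$
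By Theorem 3.1, tracked FPCA with $J=\lfloor T/\log^3T\rfloor$ satisfies (4.1) for every $s>1/2$ and every $m\ge1$.

Regress $\mathbf y$ on $(\mathbf X,\mathbf D)$. Let $\hat\beta$ be the coefficient on $\mathbf X$, let $\hat{\mathbf u}$ be the residual vector, and let $\mathbf M_D$ be the projection orthogonal to the columns of $\mathbf D$. Define
$$\hat\omega^2=\frac{|\hat{\mathbf u}|^2}{K},\qquad \widehat{\mathcal W}=\frac{(\hat\beta-\beta)'\mathbf X'\mathbf M_D\mathbf X(\hat\beta-\beta)}{\hat\omega^2},\qquad \widehat{\mathcal Q}=\frac1{\hat\omega^2}\sum_{k=1}^K\frac{\hat u_k^2}{\pi^2k^2}.$$

Let $B$ be a Brownian motion with covariance $A^*V\Sigma V^*A$, let $\bar B=B-\int_0^1B$, and let $W$ be an independent standard Brownian motion. Put
$$\mathsf V(r)=W(r)-rW(1)-\Big(\int\bar B\,dW\Big)'\Big(\int\bar B\bar B'\Big)^{-1}\int_0^r\bar B.$$
Finally, write $\widetilde\Phi(1)=\sum_j\widetilde\Phi_j$. Let $\iota_t$ be the residual of the linear projection of $\langle\widetilde\Phi(1)\varepsilon_t,x_\beta\rangle$ on $A^*Vz_t$, and let $\omega_\infty^2=\mathbb E\iota_t^2$.

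**Theorem 4.2.** Fix a law satisfying Assumptions M, S and C(i), and suppose that (4.1) holds. Let $K\to\infty$ with $K=o(T^{2/3})$, and let $m$ either be fixed or tend to infinity.

(i) Suppose that C(ii) holds and $\omega_\infty^2>0$. Then
$$T(\hat\beta-\beta)\to_d\omega\Big(\int\bar B\bar B'\Big)^{-1}\int\bar B\,dW,\qquad \hat\omega^2\to_p\omega^2,$$
$$\widehat{\mathcal W}\to_d\chi^2_p,\qquad \widehat{\mathcal Q}\to_d\int\mathsf V^2.$$
For fixed $m$, $\omega^2=\omega_\infty^2+\tau_m^2$ with a constant $\tau_m^2\le C/m$. For $m\to\infty$, $\omega^2=\omega_\infty^2$.

(ii) If C(ii) fails, then $\widehat{\mathcal Q}\to_p\infty$.

**Remark 4.1.** The law of $\int\mathsf V^2$ is the null law of Shin (1994), Harris (1997) and Seo (2024) for a model with an intercept and $p$ trends. Their critical values therefore apply with one point per curve. The case $p=0$, with $\hat{\mathbf u}=\mathbf y$, tests $x\in\mathcal H^S$.

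**Remark 4.2.** Let $p=\varphi$, and let $\overline\Pi^N$ be the modified FPCA estimator of Seo (2024), computed from complete demeaned curves. It estimates $\beta$ by the solution of $\overline\Pi^N(x-A\check\beta)=0$. Applying the limit theorem of that paper to $x_\beta$ gives the limit in Theorem 4.2(i) with $\omega=\omega_\infty$. Thus sparse sampling costs nothing asymptotically once $m\to\infty$, although recovering the whole space at rate $T^{-1}$ requires $m\gtrsim T^{1/s}$.

## 5 Concluding remarks

Persistence makes curve-by-curve smoothing fail, but it also lets neighboring dates supply the missing measurements. Using it gives the optimal rates at every sampling frequency and restores the usual inference on cointegrating relations.

Some limits should be noted. The optimal $J$ in Theorem 3.1 depends on $s$, although the procedures of Section 4 do not. For fixed $m$ we do not claim that $\omega^2$ is the smallest attainable variance. The measurement equation (2.2) is linear, so it does not cover the logit and log-density transformations in the applications of Seo (2024). The sample splits were chosen to make the proofs short, and we have not studied finite sample performance.

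## Appendix A. Unknown sampling density

Replace $1/f$ in (3.3) by an estimated weight $\varpi$. We compute it from the locations at dates divisible by $2^{L+1}$, which tracked FPCA leaves unused. In Section 4, these dates are taken within the pilot sample.

Suppose that $\sup_u|f(u)\varpi(u)-1|\le\kappa_T$ with probability tending to one. There are $T^{1-o(1)}$ unused dates. Hence, if $f$ is Hölder of order $\alpha$ on $[0,1]^d$, standard density estimators allow $\kappa_T=T^{-\gamma'}$ for any $\gamma'<\alpha/(2\alpha+d)$.

**Proposition A.1.**
(i) Theorem 3.1 remains true if $\kappa_T\le T^{-\gamma'}$ for some $\gamma'>0$.
(ii) Theorem 4.2 remains true if $K\le n^{1/2}$ and $\kappa_T(K^{1/2}+T\delta)\to_p0$.

The rate $r_T$ therefore needs only some positive Hölder regularity of $f$. For $s>1/2$, a rate-optimal pilot and $K=\lceil\log T\rceil$, part (ii) applies whenever $\gamma'>1/(2s+1)$.

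## Appendix B. Mathematical proofs

### B.1 Preliminary results

**Lemma B.1.**
(i) For nonrandom weights $c_t$, $\mathbb E\|\sum_tc_t\eta_t\|^2\le C\sum_tc_t^2$.

(ii) Fix $K\ge\varphi$, and let $\Xi_\ell$ be the transform $[\xi]$ on $\mathcal T_\ell$. For each $\epsilon>0$ there is $C$ such that, for large $T$ and uniformly over $\mathcal P(s,M)$, with probability at least $1-\epsilon$,
$$C^{-1}Th_\ell^{-1/2}\le\sigma_\varphi(\Xi_\ell)\le\|\Xi_\ell\|\le CTh_\ell^{-1/2}\quad\text{for all }\ell\le L.$$
For the transform over $n$ consecutive dates, the same holds with $n$ in place of $Th_\ell^{-1/2}$.

*Proof.* For (i), apply Minkowski's inequality to $\sum_j\widetilde\Phi_j\sum_tc_t\varepsilon_{t-j}$.

For (ii), let $t_1<\dots<t_n$ be the dates and let $j(t)=\#\{j:t_j<t\}$. Summing the cosines gives
$$\xi_{(k)}=-\sum_t\frac{\sqrt{2/n}\,\sin\{\pi kj(t)/n\}}{2\sin(\pi k/2n)}\,z_t.\tag{B.1}$$
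On $\mathcal T_\ell$ we have $n=T/h_\ell+O(1)$ and $j(t)/n=t/T+O(h_\ell/T)$. Let $\Xi_*$ have columns
$$-(\pi k)^{-1}(2/T)^{1/2}\sum_{t\le T}\sin(\pi kt/T)z_t,\qquad k\le K.$$
Then $\mathbb E\|(nT)^{-1/2}\Xi_\ell-\Xi_*\|^2\le Ch_\ell^2/T^2$. The sum of these bounds over $\ell$ tends to zero, since $2^L=T^{o(1)}$.

Along any sequence of laws for which $\Sigma$ converges, Lyapunov's theorem shows that $\Xi_*$ converges in law to a matrix with independent nondegenerate Gaussian columns. That matrix has rank $\varphi$ almost surely. Every sequence of laws has such a subsequence, which proves uniformity. Consecutive dates are treated in the same way, because (B.1) involves only the increments within the window. ∎

For the next lemma, consider (3.2) on dates $t_1<\dots<t_n$ and set $t_0=0$. Let $\mathcal G$ be a $\sigma$-field that is independent of the sampling variables at these dates, and for which $\widehat P$ and all $\varepsilon_t$ are measurable. Write $\mathbb E_{\mathcal G}$ for conditional expectation, and put
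$$\delta=\|\widehat P-P^N\|,\qquad R_t=X_t-\widehat X_t,\qquad N_t(x)=\widetilde X_t(x)-\langle X_t,x\rangle,$$
$$b_j=1+\|\eta_{t_j}\|+|\xi_{t_j}-\xi_{t_{j-1}}|+\delta|\xi_{t_j}|,\qquad \bar b_j=\sum_{i\le j}\rho^{j-i}b_i.$$

**Lemma B.2.** There are $\rho,\delta_0\in(0,1)$, depending only on $M$ and $\varphi$, such that the following holds whenever $\delta\le\delta_0$ or $\widehat P=0$. Given $\mathcal G$, the $N_{t_j}(x)$ are martingale differences, and
$$\mathbb E_{\mathcal G}\|R_{t_j}\|^2\le C\bar b_j^2,\qquad \mathbb E_{\mathcal G}N_{t_j}(x)^2\le\frac{C\|x\|_\infty^2\bar b_j^2}m,\qquad \sum_{k\le J}\mathbb E_{\mathcal G}N_{t_j}(\psi_k)^2\le\frac{CJ\bar b_j^2}m.$$
Moreover, $\sum_j\bar b_j^2\le C\sum_jb_j^2$.

*Proof.* If $\widehat P=0$, then $\delta=1$ and the first bound is immediate.

Otherwise, note that $\widehat X_t$ does not depend on the choice of the orthonormal basis $\hat v$. Using principal angles, choose its isometry $\widehat V$ so that
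$$\int|\hat v-v|^2d\nu=\|\widehat V-V\|_{\rm HS}^2\le2\varphi\delta^2.$$
Let $g=v/(1+|v|^2)$ and $\hat g=\hat v/(1+|\hat v|^2)$. For $\alpha\in\mathbb R^\varphi$, expanding the square gives, pointwise on $D$,
$$|(I-\hat g\hat v')\alpha|^2\le|\alpha|^2-\frac{(\hat v'\alpha)^2}{1+|\hat v|^2}.$$
The map $a\mapsto a/(1+|a|^2)^{1/2}$ is 1-Lipschitz, so
$$\Big(\int\frac{(\hat v'\alpha)^2}{1+|\hat v|^2}f\,d\nu\Big)^{1/2}\ge\Big[\{M(1+M^2)\}^{-1/2}-(2M\varphi)^{1/2}\delta\Big]|\alpha|.$$
For suitable $\delta_0$ and $\rho$, it follows that
$$\widehat H:=\int\hat g\hat v'f\,d\nu\ge(1-\rho^2)I,\qquad \int|(I-\hat g\hat v')\alpha|^2f\,d\nu\le\rho^2|\alpha|^2.\tag{B.2}$$

Let $\alpha_j=\theta_j-\xi_{t_j}$ and $\varrho_{ti}=(\mu+\eta_t)(U_{ti})+e_{ti}$. With all functions evaluated at $U_{t_ji}$, (3.2) becomes
$$\alpha_{j+1}=\frac1m\sum_i\Big\{(I-\hat g\hat v')\alpha_j+\hat g\varrho_{t_ji}+\hat g(v-\hat v)'\xi_{t_j}\Big\}-(\xi_{t_{j+1}}-\xi_{t_j}).\tag{B.3}$$
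Given $\mathcal G$, the vector $\alpha_j$ is independent of the sampling variables at date $t_j$. Also $|\hat g|\le1/2$. Minkowski's inequality and (B.2) give
$$(\mathbb E_{\mathcal G}|\alpha_{j+1}|^2)^{1/2}\le\rho(\mathbb E_{\mathcal G}|\alpha_j|^2)^{1/2}+Cb_j+b_{j+1}.$$
Since $|\alpha_1|\le b_1$, we obtain $\mathbb E_{\mathcal G}|\alpha_j|^2\le C\bar b_j^2$. The first bound now follows from
$$R_{t_j}=\mu+\eta_{t_j}+(V-\widehat V)\xi_{t_j}-\widehat V\alpha_j.\tag{B.4}$$

Next,
$$N_t(x)=\frac1m\sum_i\frac{x(U_{ti})}{f(U_{ti})}\{R_t(U_{ti})+e_{ti}\}-\langle R_t,x\rangle.\tag{B.5}$$
Given $\mathcal G$ and the earlier sampling variables, this has mean zero and variance at most $Mm^{-1}\int x^2(R_t^2+M)\,d\nu$. This proves the second bound. The third follows because $\sum_{k\le J}\psi_k^2\le MJ$. The last statement is Young's convolution inequality. ∎

**Lemma B.3.** Let $a_t$ be a fixed square integrable function of the present and past of an iid sequence, with conditional mean zero given the past. If $K\to\infty$ and $K<n$, then $K^{-1}\sum_{k\le K}a_{(k)}^2\to_p\mathbb Ea_t^2$.

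*Proof.* Approximate $a_t$ within $\epsilon$ in $L^2$ by a bounded function of finitely many terms of the iid sequence, and subtract the conditional mean of that function given the past. The result $\tilde a_t$ is a bounded, finitely dependent martingale difference sequence within $\epsilon$ of $a_t$. By orthonormality, $\mathbb EK^{-1}\sum_k(a-\tilde a)_{(k)}^2\le\epsilon^2$.

The quadratic form $\sum_k\tilde a_{(k)}^2$ has mean $K\mathbb E\tilde a_t^2$. Its matrix is a projection of rank $K$ with entries bounded by $2K/n$. Only $O(n)$ fourth cumulants of $\tilde a$ are nonzero, so the form has variance $O(K+K^2/n)=o(K^2)$. Apply Chebyshev's inequality and let $\epsilon\to0$. ∎

### B.2 Proofs of the results in Section 3

**Proof of Proposition 3.1.** Given the latent process, the variables $\check X_t-Q_J(fX_t)$ are independent and centered, with mean square at most $CJ(1+\|X_t\|^2)$. With Lemma B.1(i), this gives
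$$[\check X]=Q_JfV[\xi]+O_p(T^{1/2}\log T).$$
The leading term has rank at most $\varphi$. For a unit vector $a$, we have $\langle Q_JfVa,Va\rangle\ge M^{-1}-M^2J^{-s}$, so $\sigma_\varphi(Q_JfV)\ge c$ for large $T$. Lemma B.1(ii), applied to the first $\varphi$ columns, shows that $\sigma_\varphi([\xi])/T$ is bounded away from zero in probability. Weyl's inequality completes the proof. ∎

**Proof of Theorem 3.1.** Let $\delta_\ell=\|\widehat P_\ell-P^N\|$, so that $\delta_{L+1}=1$. On $\mathcal T_\ell$, put $N^\ell_t=\sum_{j\le J_\ell}N_t(\psi_j)\psi_j$. Then $Z_\ell=V\Xi_\ell+E_\ell$, where
$$E_\ell=-(I-Q_{J_\ell})V\Xi_\ell+Q_{J_\ell}[\eta]+[N^\ell].$$
Since $\|(I-\widehat P_\ell)Z_\ell\|=\sigma_{\varphi+1}(Z_\ell)\le\|E_\ell\|$, we have $\|(I-\widehat P_\ell)V\Xi_\ell\|\le2\|E_\ell\|$. The two projections have equal rank, so
$$\delta_\ell=\|(I-\widehat P_\ell)V\|\le2\|E_\ell\|/\sigma_\varphi(\Xi_\ell).\tag{B.6}$$

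Fix $\epsilon>0$, allow constants to depend on it, and write $h=h_\ell$. Outside an event of probability $2\epsilon$, Lemma B.1(ii) applies and $\max_{t\le2T}|\xi_t|\le CT^{1/2}$.

The average over $\mathcal T_\ell$ of $1+\|\eta_{t_j}\|^2+|\xi_{t_j}-\xi_{t_{j-1}}|^2$ has mean at most $Ch$. By Markov's inequality, outside an event of probability $2\epsilon/h$, this average is at most $Ch^2$ and $\|[\eta]\|\le Ch^{1/2}$.

Now apply Lemma B.2, with $\mathcal G$ generated by $\{\varepsilon_t\}$ and the sampling variables outside $\mathcal T_\ell$. Since $w_k(j)^2\le2/n$,
$$\mathbb E_{\mathcal G}\|[N^\ell]\|_{\rm HS}^2\le\frac{CJ_\ell}{mn}\sum_jb_j^2$$
whenever $\ell=L$ or $\delta_{\ell+1}\le\delta_0$. Outside a further event of probability $\epsilon/h$, this condition therefore implies
$$\|[N^\ell]\|\le Ch^{1/2}(J_\ell/m)^{1/2}(h+\delta_{\ell+1}T^{1/2}).$$
Because $\sum_\ell h_\ell^{-1}\le1$, the excluded events have total probability at most $5\epsilon$. We work on their complement.

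Let $a_T=J^{-s}+T^{-1}+(J/m)^{1/2}T^{-1}$. For large $T$ we have $J_\ell\asymp Jh^{-4}$ uniformly in $\ell$. Substituting in (B.6) and using $J\le mT$, we find that
$$\delta_\ell\le C2^{(4s+1)\ell}a_T+C2^{-\ell}\delta_{\ell+1}\tag{B.7}$$
whenever $\ell=L$ or $\delta_{\ell+1}\le\delta_0$. The corresponding recursion with equality has the solution
$$\bar\delta_\ell=Ca_T\sum_{k=\ell}^L2^{(4s+1)k}\prod_{i=\ell}^{k-1}(C2^{-i})+\prod_{i=\ell}^L(C2^{-i}).$$
All the products are bounded by a single constant, and the last is $O(2^{-L})$. Moreover, $a_T$ is polynomially small in $T$, whereas $2^L=T^{o(1)}$. Hence $\max_{\ell\le L}\bar\delta_\ell\to0$.

For large $T$, downward induction now shows that (B.7) applies at every stage and that $\delta_\ell\le\bar\delta_\ell$. Taking $\ell=0$ gives
$$\|\widehat P^N-P^N\|\le a_T\sum_{k\ge0}C^{k+1}2^{(4s+1)k-k(k-1)/2}+C^{L+1}2^{-L(L+1)/2}.$$
The series converges, and the last term is $o(T^{-1})$ because $L^2/\log T\to\infty$. This proves the first claim.

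For the stated $J$, we have $(J/m)^{1/2}T^{-1}\le J^{-s}\le Cr_T$, which proves the second. ∎

**Proof of Theorem 3.2.** Consider the submodel
$$X_t=\sum_{k=1}^\varphi\zeta_{tk}\psi_k+\zeta_{t1}q+\chi_t\psi_{\varphi+1}.\tag{B.8}$$
Here $\zeta_t$ is a standard Gaussian random walk in $\mathbb R^\varphi$, and the $\chi_t$ and $e_{ti}$ are independent standard normal variables. The parameter $q$ satisfies
$$\|q\|_\infty\le1/2,\qquad \|(I-Q_{J'})q\|\le J'^{-s}\quad\text{for all }J'.\tag{B.9}$$
The map $a\mapsto\sum_ka_k\psi_k+a_1q$ has singular values in $[1/2,3/2]$. Hence (B.8) belongs to $\mathcal P(s,M)$, and $\sup_u|v(u)|\le M_1$ for a constant $M_1=M_1(\varphi,d)$. Write $P_q$ for its attractor projection. It suffices to prove the lower bounds $T^{-1}$ and $r_T-T^{-1}$ separately.

*The first term.* Take $q=\pm T^{-1}\psi_{\varphi+1}$. The two projections are at distance at least $c/T$. Even for complete curves, the Kullback–Leibler divergence is $2T^{-2}\sum_t\mathbb E\zeta_{t1}^2\le2$. Le Cam's two-point argument gives the bound.

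*The other terms.* Let $G\ge0$ be a nonzero smooth function supported inside $(0,1)^d$, on a set of measure at most $(2M_1)^{-2}$. For $J$ a $d$th power, divide $D$ into $J$ equal cubes, and let $G_j$ be $G$ rescaled to the $j$th cube with its height unchanged. For $\varsigma\in\{-1,1\}^J$, put
$$q_\varsigma=c_0J^{-s}\sum_j\varsigma_jG_j.\tag{B.10}$$
Take an integer $r\ge sd/2$. The $(J'+1)$th Laplacian eigenvalue is at least $cJ'^{2/d}$, so applying the Laplacian $r$ times gives
$$\|(I-Q_{J'})q_\varsigma\|\le Cc_0J^{-s}\min\{1,(J/J')^{2r/d}\}.$$
Thus (B.9) holds for small $c_0$.

For two such functions $q,q'$, the support condition gives $\|P_q(q'-q)\|\le\|q'-q\|/2$. Since $(P_{q'}-P_q)(\psi_1+q')=(I-P_q)(q'-q)$, we obtain
$$\|P_{q'}-P_q\|\ge\tfrac13\|q'-q\|\ge cJ^{-s}\{\operatorname{Ham}(\varsigma,\varsigma')/J\}^{1/2},\tag{B.11}$$
where $\operatorname{Ham}$ is the Hamming distance.

Let $J$ be the smallest $d$th power that is at least $2\min\{(mT^2)^{1/(2s+1)},mT\}$, and draw $\varsigma$ uniformly. Reveal $\zeta$, $\chi$, the locations, and all signs except $\varsigma_j$. Deciding $\varsigma_j$ is then a Gaussian testing problem. Its error probability is at least $\mathbb P\{N(0,1)>I_j^{1/2}\}$, where
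$$I_j=c_0^2J^{-2s}\sum_{t,i}\zeta_{t1}^2G_j(U_{ti})^2,\qquad \mathbb EI_j\le CmT^2J^{-2s-1}.$$
If $J\ge(mT^2)^{1/(2s+1)}$, then $I_j\le C$ with probability at least $1/2$. If $J\ge2mT$, then $I_j=0$ with probability at least $1/2$, because the cube is then empty with at least that probability.

Hence every estimator $\hat\varsigma$ has $\mathbb E\operatorname{Ham}(\hat\varsigma,\varsigma)\ge cJ$. As $\operatorname{Ham}\le J$, it follows that $\mathbb P\{\operatorname{Ham}(\hat\varsigma,\varsigma)\ge cJ/2\}\ge c/2$. Given $\widehat P$, let $\hat\varsigma$ index the nearest projection in the family. By (B.11) and the triangle inequality, $\|\widehat P-P^N\|\ge cJ^{-s}$ with probability at least $c$. Since $J^{-s}\asymp r_T-T^{-1}$, the proof is complete. ∎

### B.3 Proofs of the results in Section 4

**Proof of Theorem 4.1.** (i) By Theorem 3.1, the pilot has error $\delta=O_p\{(mT)^{-s}+T^{-1/2}\}$. Put $\lambda_T=1+(T/m)^{1/2}\delta$. Pseudo-scores are linear in their argument and $V^*x_\beta=0$. Lemmas B.1(i) and B.2 therefore give
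$$\mathbf y-\mathbf X\beta=[\langle\eta,x_\beta\rangle+N(x_\beta)]'=O_p(\lambda_T),\qquad \mathbf X'=A^*V[\xi]+O_p(\lambda_T).$$
Since $\lambda_T=o_p(T)$, Lemma B.1(ii) and Assumption C(i) show that $1/\sigma_p(\mathbf X)=O_p(T^{-1})$. Thus $|\tilde\beta-\beta|=O_p(\lambda_T/T)=O_p(\tilde r_T)$.

(ii) In the submodel (B.8), Assumption C holds and
$$\beta_1=\frac{\langle x,q\rangle}{1+\langle\psi_1,q\rangle}.$$
The two points $q=\pm T^{-1}x$ give the bound $T^{-1}$ as before.

For the second term, use (B.10) with uniform signs, and let $J$ be the smallest $d$th power exceeding $C_1mT$. We have $x\ge1/2$ on at least $cJ$ cubes. If $C_1$ is large, at least $cJ/2$ of these contain no sampled location. Given the data and the remaining signs, the signs on these empty cubes are still independent and uniform.

Their contribution $S$ to $\langle x,q\rangle$ is a Rademacher sum with variance at least $cJ^{-2s-1}$. By symmetry and the Paley–Zygmund inequality, for every number $a$,
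$$\mathbb P(|S-a|\ge cJ^{-s-1/2})\ge\tfrac12\mathbb P(|S|\ge cJ^{-s-1/2})\ge c.$$
So every estimator of $\langle x,q\rangle$ has error at least $cJ^{-s-1/2}$ with probability at least $c$. Finally,
$$\mathbb E|\beta_1-\langle x,q\rangle|\le2\,\mathbb E|\langle x,q\rangle\langle\psi_1,q\rangle|\le CJ^{-2s-1},$$
which is of smaller order. ∎

**Proof of Theorem 4.2.** Extend the sampling variables to all $t\in\mathbb Z$. Let $\mathcal G$ be generated by all $\varepsilon_t$ and by the sampling variables dated up to $T_0$. Choose $\epsilon_T\to0$ so that $\mathcal A=\{\delta\le\epsilon_TT^{-1/2}\}\in\mathcal G$ has probability tending to one. Write $\|Y\|_{\mathcal A}=(\mathbb E|Y|^21_{\mathcal A})^{1/2}$.

On $\mathcal A$, the $b_j$ with $j\ge2$ have bounded fourth moments. The term $b_1$ has $L^4$ norm $O(T^{1/2})$, and its weight is at most $\rho^{T_0-1}$ once $t\ge2T_0$. By Lemma B.2, for each bounded function $a$,
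$$\mathbb E\big[1_{\mathcal A}\{\mathbb E_{\mathcal G}N_t(a)^2\}^2\big]\le C/m^2,\qquad 2T_0\le t\le T.\tag{B.12}$$
Steps 1–3 prove part (i). In them we write $N_t=N_t(x_\beta)$.

*Step 1: the sampling noise is asymptotically stationary.* We construct a stationary sequence $N_t^\circ$ such that
$$\max_{2T_0\le t\le T}\|N_t-N_t^\circ\|_{\mathcal A}\to0.\tag{B.13}$$
If $m\to\infty$, take $N_t^\circ=0$ and use (B.12).

For fixed $m$, index the filter by calendar time and consider (B.3) with $\hat v=v$. By (B.2), its solutions started at zero in the remote past converge in $L^2$ to a stationary solution $\alpha_t^\circ$, with $\mathbb E|\alpha_t^\circ|^2\le C$. Define $N_t^\circ$ by (B.5), with $x_\beta$ in place of $x$ and $R_t^\circ=\mu+\eta_t-V\alpha_t^\circ$ in place of $R_t$.

Then $N_t^\circ$ is a fixed function of current and past innovations and sampling variables. It is centered given all innovations and the earlier sampling variables, and $\tau_m^2:=\mathbb E(N_t^\circ)^2\le C/m$.

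The difference $\alpha_{t+1}-\alpha_{t+1}^\circ$ is the average over $i$ of
$$(I-\hat g\hat v')(\alpha_t-\alpha_t^\circ)+(gv'-\hat g\hat v')\alpha_t^\circ+(\hat g-g)\varrho_{ti}+\hat g(v-\hat v)'\xi_t.$$
Both $g$ and $gv'$ are bounded Lipschitz functions of $v$. Hence the second and fourth terms are $O(\epsilon_T)$ in $\|\cdot\|_{\mathcal A}$. For any $\lambda>0$, the norm of the third is at most
$$C\lambda T^{-1/2}+\big(\mathbb E\varrho_{ti}^21\{|\varrho_{ti}|>\lambda\}\big)^{1/2},$$
so it is $o(1)$. By (B.2), uniformly in $t$,
$$\|\alpha_{t+1}-\alpha_{t+1}^\circ\|_{\mathcal A}\le\rho\|\alpha_t-\alpha_t^\circ\|_{\mathcal A}+o(1).$$
The initial difference is $O(T^{1/2})$ and has decayed by date $2T_0$. Now (B.4) and (B.5) give (B.13).

*Step 2: reduction.* Define
$$\mathbf X_0=n^{-1}[A^*V\xi]',\qquad \mathbf Z=[A^*Vz]',\qquad \boldsymbol\vartheta=[\iota+N]'.$$
By (B.1), row $k$ of $\mathbf X_0$ is a linear form in the $z_t$ whose squared coefficients sum to $O(k^{-2})$. Together with Lemma B.3, this gives
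$$\|\mathbf X_0\|=O_p(1),\qquad \|\mathbf X_0'\mathbf Z\|=O_p(\log K),\qquad K^{-1}\mathbf Z'\mathbf Z\to_pA^*V\Sigma V^*A.\tag{B.14}$$

Suppose that a sequence $a_t$ satisfies $\|\sum c_ta_t\|_{\mathcal A}^2\le C\sum c_t^2$ for all nonrandom weights. Summation by parts gives
$$\sum_{k\le K}\|(\Delta a)_{(k)}\|_{\mathcal A}^2\le C(K/n+K^3/n^2)\to0.$$
This applies to linear processes with summable coefficients and, by (B.12), to each $N_t(a_k)$.

By Assumption M(i), $\eta_t-\widetilde\Phi(1)\varepsilon_t$ is the first difference of such a linear process. Let $\pi_0$ be the coefficient in the projection that defines $\iota_t$. Then, in norm,
$$\mathbf X/n=\mathbf X_0+O_p(K^{1/2}/n),\qquad \mathbf D=\mathbf Z+o_p(1),\qquad \mathbf y-\mathbf X\beta=\mathbf Z\pi_0+\boldsymbol\vartheta+o_p(1).\tag{B.15}$$
By (B.14), $\|\mathbf M_D-\mathbf M_Z\|=o_p(K^{-1/2})$. Since $\|\mathbf Z\|+|\boldsymbol\vartheta|=O_p(K^{1/2})$, we conclude that
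$$\mathbf M_D\mathbf X/n=\mathbf M_Z\mathbf X_0+o_p(K^{-1/2}),\qquad \mathbf M_D(\mathbf y-\mathbf X\beta)=\mathbf M_Z\boldsymbol\vartheta+o_p(1).\tag{B.16}$$

*Step 3: limits.* Let $F_t=\sum_{t'}c_{tt'}A^*Vz_{t'}$ with nonrandom $c_{tt'}$. We claim that
$$\Big\|\sum_tF_t(\iota_t+N_t)\Big\|_{\mathcal A}^2\le C\sum_{t,t'}c_{tt'}^2.\tag{B.17}$$
The part containing $\iota_t$ is a bilinear form in iid vectors with four moments. It is centered because $\mathbb EA^*Vz_t\iota_t=0$, and expanding its square gives the bound.

For the part containing $N_t$, the $F_t$ are $\mathcal G$-measurable. Its conditional mean square is therefore $\sum_t|F_t|^2\mathbb E_{\mathcal G}N_t^2$. The bound follows from the Cauchy–Schwarz inequality, (B.12), and $\mathbb E|F_t|^4\le C(\sum_{t'}c_{tt'}^2)^2$.

Because the $w_k$ are orthonormal, (B.17) yields
$$\mathbf Z'\boldsymbol\vartheta=O_p(K^{1/2}),\qquad \Big\|\sum_{K_0<k\le K}\mathbf X_{0,k}\vartheta_k\Big\|_{\mathcal A}^2\le C/K_0,\tag{B.18}$$
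where $\mathbf X_{0,k}'$ is row $k$ of $\mathbf X_0$.

The pair $(A^*Vz_t,\iota_t+N_t^\circ)$ is a stationary ergodic square integrable martingale difference sequence. Its two blocks are uncorrelated, and the second has variance $\omega^2$. The normalized partial sums of such a sequence converge weakly to Brownian motion with the same covariance (Billingsley, 1968, Theorem 23.1, in its vector form). Here the limit is $(B,\omega W)$. With (B.13), we obtain, jointly for finitely many $k$,
$$(\mathbf X_{0,k},\vartheta_k)\to_d\Big(\int\sqrt2\cos(\pi kr)B(r)\,dr,\ \ \omega\int\sqrt2\cos(\pi kr)\,dW(r)\Big).$$

Let $\Lambda=\operatorname{diag}\{(\pi k)^{-1}\}$. The rows of $\mathbf X_0$ and $\Lambda\boldsymbol\vartheta$ beyond $K_0$ have total mean square $O(1/K_0)$ on $\mathcal A$. With (B.18), this shows that $\mathbf X_0$ and $\Lambda\boldsymbol\vartheta$, padded with zeros, converge in law in $\ell^2$, jointly with $\mathbf X_0'\boldsymbol\vartheta$. By Parseval's identity,
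$$(\mathbf X_0'\mathbf X_0,\ \mathbf X_0'\boldsymbol\vartheta)\to_d\Big(\int\bar B\bar B',\ \omega\int\bar B\,dW\Big).$$
By (B.14) and (B.18), inserting $\mathbf M_Z$ changes these two quantities by $O_p(K^{-1/2}\log K)$. As $n/T\to1$, (B.16) gives the limit of $T(\hat\beta-\beta)$.

Put $\mathbf b=n(\hat\beta-\beta)$. By (B.14), (B.16) and (B.18),
$$\hat{\mathbf u}=\boldsymbol\vartheta-\mathbf X_0\mathbf b+\mathbf Z\,O_p(K^{-1/2})+o_p(1).$$
Hence $\hat\omega^2=K^{-1}|\boldsymbol\vartheta|^2+o_p(1)$, which converges to $\omega^2$ by (B.13) and Lemma B.3. Conditioning on $B$ gives the $\chi_p^2$ limit of $\widehat{\mathcal W}$.

Since $\|\Lambda\mathbf Z\|=O_p(1)$, we also have $\Lambda\hat{\mathbf u}=\Lambda(\boldsymbol\vartheta-\mathbf X_0\mathbf b)+o_p(1)$. The process $\mathsf V$ vanishes at $0$ and $1$. Integration by parts therefore identifies the limit of $\Lambda\hat{\mathbf u}$ as the sequence of sine coefficients of $\omega\mathsf V$. Parseval's identity gives $\widehat{\mathcal Q}\to_d\int\mathsf V^2$.

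*Step 4: part (ii).* If C(ii) fails, then $V^*a_1,\dots,V^*a_p,V^*x$ are linearly independent. The bounds on $\mathbf X$ and $\mathbf D$ in Step 2 did not use C(ii), and those on $\mathbf X$ apply equally to $\mathbf y$.

Thus $\mathbf M_D(\mathbf X,\mathbf y)/n$ converges in law in $\ell^2$ to the cosine coefficients of a nondegenerate demeaned Brownian motion of dimension $p+1$. The columns of this limit are linearly independent almost surely, so $\hat{\mathbf u}/n$ has an almost surely nonzero limit. Therefore $\widehat{\mathcal Q}/K=|\Lambda\hat{\mathbf u}|^2/|\hat{\mathbf u}|^2$ converges in law to a strictly positive variable. ∎

### B.4 Proof of Proposition A.1

Include $\varpi$ in $\mathcal G$ and work on the event $\|f\varpi-1\|_\infty\le\kappa_T$. Now
$$\widetilde X_t(x)=\langle X_t,x\rangle+N_t(x)+\langle(f\varpi-1)R_t,x\rangle,$$
where $N_t(x)$ is a martingale difference that obeys the bounds of Lemma B.2. The new term changes the cosine transforms by at most $C\kappa_T\|[R]\|_{\rm HS}$.

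To bound $[R]$ when $\delta\le\delta_0$, write $\Delta\xi_j=\xi_{t_{j+1}}-\xi_{t_j}$ and rearrange (B.3) as
$$\widehat H\alpha_j=-(\alpha_{j+1}-\alpha_j)-\Delta\xi_j+\int\hat g\{\mu+\eta_{t_j}+(v-\hat v)'\xi_{t_j}\}f\,d\nu+\upsilon_j.$$
Here $\upsilon_j$ is a martingale difference with $\mathbb E_{\mathcal G}|\upsilon_j|^2\le C\bar b_j^2$.

For $k\le n^{1/2}$, summation by parts bounds the $k$th transform of $\alpha_{j+1}-\alpha_j$ by $C(n^{-1}\sum_j|\alpha_j|^2)^{1/2}$. This sum runs over the $n$ transformed dates and the next one. By (B.2) and (B.4),
$$\mathbb E_{\mathcal G}\|[R]\|_{\rm HS}^2\le C\Big(\|[\eta]\|_{\rm HS}^2+\|[\Delta\xi]\|_{\rm HS}^2+\delta^2\|[\xi]\|_{\rm HS}^2+\frac Kn\sum_j\bar b_j^2\Big).$$
This bound is immediate when $\widehat P=0$.

(i) Markov's inequality, used as in the proof of Theorem 3.1, gives $\|[R]\|_{\rm HS}\le Ch_\ell^{3/2}(1+T\delta_{\ell+1})$. This adds $C\kappa_Th_\ell^2(T^{-1}+\delta_{\ell+1})$ to the right side of (B.7). The addition is absorbed by the existing terms, because $\kappa_Th_L^3\to0$.

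(ii) The new term changes $\mathbf X$ and $\mathbf y$ by $O_p\{\kappa_T(K^{1/2}+T\delta)\}$. By the same summation by parts, it changes $\mathbf D$ by $O_p(\kappa_TK^{1/2})$. These changes are $o_p(1)$, so (B.15) is preserved. Replacing $1/f$ by $\varpi$ changes $N_t$ by $O(\kappa_T)$ in $\|\cdot\|_{\mathcal A}$, so (B.13) is preserved too. The rest of the proof is unchanged. ∎

## References

Bakhvalov NS. 1959. On the approximate calculation of multiple integrals. English translation in *Journal of Complexity* 31 (2015), 502–516.

Billingsley P. 1968. *Convergence of Probability Measures*. Wiley, New York.

Cai TT, Yuan M. 2011. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Annals of Statistics* 39, 2330–2355.

Chang Y, Kim CS, Park JY. 2016. Nonstationarity in time series of state densities. *Journal of Econometrics* 192, 152–167.

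Chen WW, Hurvich CM. 2006. Semiparametric estimation of fractional cointegrating subspaces. *Annals of Statistics* 34, 2939–2979.

Hall P, Müller HG, Wang JL. 2006. Properties of principal component methods for functional and longitudinal data analysis. *Annals of Statistics* 34, 1493–1517.

Harris D. 1997. Principal components analysis of cointegrated time series. *Econometric Theory* 13, 529–557.

Hwang J, Sun Y. 2018. Simple, robust, and accurate F and t tests in cointegrated systems. *Econometric Theory* 34, 949–984.

Krieg D. 2019. Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation* 49, 385–403.

Li D, Robinson PM, Shang HL. 2023. Nonstationary fractionally integrated functional time series. *Bernoulli* 29, 1505–1526.

Nagumo J, Noda A. 1967. A learning method for system identification. *IEEE Transactions on Automatic Control* 12, 282–287.

Nam K, Seo WK. 2025. Functional regression with nonstationarity and error contamination: application to the economic impact of climate change. arXiv:2509.08591.

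Nielsen MØ, Seo WK, Seong D. 2023. Inference on the dimension of the nonstationary subspace in functional time series. *Econometric Theory* 39, 443–480.

Phillips PCB. 2014. Optimal estimation of cointegrated systems with irrelevant instruments. *Journal of Econometrics* 178, 210–224.

Robins JM, Rotnitzky A, Zhao LP. 1994. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

Rubín T, Panaretos VM. 2020. Sparsely observed functional time series: estimation and prediction. *Electronic Journal of Statistics* 14, 1137–1210.

Seo WK. 2024. Functional principal component analysis for cointegrated functional time series. *Journal of Time Series Analysis* 45, 320–330. arXiv:2011.12781.

Shin Y. 1994. A residual-based test of the null of cointegration against the alternative of no cointegration. *Econometric Theory* 10, 91–115.

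Wasilkowski GW, Woźniakowski H. 2007. The power of standard information for multivariate approximation in the randomized setting. *Mathematics of Computation* 76, 965–988.

Xia D, Yuan M. 2021. Statistical inferences of linear forms for noisy matrix completion. *Journal of the Royal Statistical Society B* 83, 58–77.

Yan S, Yao F. 2026. Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao F, Müller HG, Wang JL. 2005. Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association* 100, 577–590.

Zhu Z, Wang T, Samworth RJ. 2022. High-dimensional principal component analysis with heterogeneous missingness. *Journal of the Royal Statistical Society B* 84, 2000–2031.
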